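# Truncation as a deterministic shift in recursive sums and inner products under limited-precision stochastic rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limited-precision stochastic rounding truncates a result to $p+r$ bits and then uses $r$ random bits to round it to $p$ bits. For recursive sums and inner products of length $n$, El Arar, Fasi, Filip, and Mikaitis proved error bounds that grow, to first order, as $\sqrt n\,u_p+nu_{p+r}$, where $u_q=2^{1-q}$. We show that the second term can be replaced by a deterministic shift, which an explicit recurrence computes from the data. For every $r\ge1$, the computed result lies within $\mathcal O(\min\{\sqrt n\,u_p,\sqrt{u_p}\})$ of the shifted value, relative to the sum of the magnitudes of the terms. Here the failure probability is fixed, $u_p$ is small enough in terms of it, the random bits are independent, and neither underflow nor overflow occurs. The conclusion fails if truncation is replaced by rounding to nearest. We also obtain forward error bounds without the factor $(1+u_p)^n$ of the earlier ones. For recursive summation with failure probability below $3/32$, no memoryless rounding rule with $r$ random bits per addition improves on their worst-case order.

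**MSC classification.** 65G50, 60G42.

## 1 Introduction

When a small number is added to a large floating-point accumulator, rounding to nearest may discard it entirely. Stochastic rounding (SR) counters this by choosing between the two neighboring floating-point numbers at random, with probabilities that make the result correct on average. The surveys [3, 7] describe its applications and the hardware that supports it.

The theory of exact SR is well developed. Connolly, Higham, and Mary [2] showed that its errors are mean independent. This property yields bounds of order $\sqrt n\,u_p$, either through martingales [13, 17] or through the variance [8]. Hallman and Ipsen [11] gave bounds in terms of partial sums that remain useful for $nu_p\gg1$, and Sao et al. [19] derived second-moment recurrences for summation trees. For a floating-point counter, in which every addend is 1, Csűrös [4] found a relative standard deviation of order $\sqrt{u_p}$ however large $n$ is.

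An implementation has only $r$ random bits per rounding, and mean independence is then lost. El Arar, Fasi, Filip, and Mikaitis [5] modeled this by an operator $\mathrm{SR}_{p,r}$. Let $\gamma_m(x)=(1+x)^m-1$, with $m=n-1$ for recursive summation and $m=n$ for inner products, and let $\kappa$ be the condition number. Their main theorems state that the computed value $\widehat y$ of $y$ satisfies

$$
\frac{|\widehat y-y|}{|y|}\le\kappa\bigl(\beta_m+\gamma_m(u_p+u_{p+r})-\gamma_m(u_p)\bigr)\tag{1}
$$

with probability at least $1-\lambda$, where

$$
\beta_m=\min\Bigl\{\sqrt{u_p\gamma_{2m}(u_p)\ln(2/\lambda)},\ \sqrt{\gamma_m(u_p^2)/\lambda}\Bigr\}.
$$

They deduced the rule of thumb $r=\lceil(\log_2n)/2\rceil$, and later extended the analysis to Horner's algorithm and pairwise summation [6]. Fitzgibbon and Felix [9] computed the average bias of a single rounding for several few-bit variants.

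To our knowledge, (1) is the best published bound for these two algorithms under $\mathrm{SR}_{p,r}$. Its truncation term is about $nu_{p+r}(1+u_p)^n$ for small $nu_{p+r}$, so it grows exponentially in the range $n>1/u_p$ where stagnation makes SR attractive. The term is also the same for all data. Finally, each truncation error depends on the earlier random choices, and (1) does not say whether their total is predictable. Under the standing assumptions of Section 2, we make the following contributions.

- In Section 3, we show that the truncation error of an addition is, up to a small remainder, a monotone function of the accumulator. This is the key observation.
- In Section 4, we prove the main results, Theorems 2 and 5. The computed value concentrates around an explicit number $t_n$, and the deviation bound has **no term in $nu_{p+r}$**. The number $t_n-y$ therefore gives the sign and size of the error on each input, up to that deviation.
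- Also in Section 4, we derive forward error bounds that are smaller than (1) whenever $\beta_m\le0.6$. For nonnegative addends, we show that the computed sum follows ordinary summation in precision $p+r$.
- In Section 5, we prove lower bounds for recursive summation under every memoryless rule with $r$ random bits. They confirm the rule of thumb for $n\le1/u_p$ and show that the worst case needs more bits for $n\gg1/u_p$.
- In Section 6, two analytical examples show what changes when truncation is replaced by rounding to nearest.

## 2 Notation and definitions

Throughout, $p\ge2$, $r\ge1$, $n\ge2$, and $0<\lambda<1$. The exponent range is unbounded, and every rounding uses fresh, independent, uniform random bits. We abbreviate $u=u_p$ and $v=u_{p+r}=2^{-r}u$.

### 2.1 Probability

All random variables are bounded. Given a filtration $(\mathcal G_k)$, we write $\mathbb E_k$ and $\mathbb V_k$ for the mean and variance conditional on $\mathcal G_{k-1}$. A variable $Y_k$ has *spread at most* $\ell_k$ if it lies in a $\mathcal G_{k-1}$-measurable interval of length $\ell_k$. In that case, for any $\mathcal G_{k-1}$-measurable $s$,

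$$
\mathbb V_k(Y_k)\le\ell_k^2/4,\qquad \mathbb V_k(Y_k)\le\ell_k\,\mathbb E_k|Y_k-s|.\tag{2}
$$

The second inequality follows from $\mathbb V_k(Y_k)=\frac12\mathbb E_k(Y_k-Y_k')^2\le\frac12\ell_k\mathbb E_k|Y_k-Y_k'|$, where $Y_k'$ is a conditionally independent copy.

**Definition 1.** An adapted sequence $(Z_k)$ is a *damped martingale* if $Z_0=0$ and $|\mathbb E_kZ_k|\le|Z_{k-1}|$ for all $k\ge1$.

The inequalities of Azuma–Hoeffding [12] and Freedman [10] extend to such sequences. The proof borrows the hyperbolic cosine potential from Pinelis [18].

**Lemma 1.** *Let $(Z_k)$ be a damped martingale with spreads at most $\ell_k$. Let $T$ be a bounded stopping time, and let $L,W,V,\ell$ be positive constants.*

*(a) If $\sum_{k\le T}\ell_k^2\le W$, then $\mathbb P\bigl(|Z_T|>\sqrt{WL/2}\bigr)\le2e^{-L}$.*

*(b) If $\sum_{k\le T}\mathbb V_k(Z_k)\le V$ and $\ell_k\le\ell$ for $k\le T$, then $\mathbb P\bigl(|Z_T|>\sqrt{2VL}+\ell L/3\bigr)\le2e^{-L}$.*

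*Proof.* Stop the sequence at $T$ and fix $\theta>0$. Suppose that $\mathbb E_k\exp(\pm\theta(Z_k-\mathbb E_kZ_k))\le e^{\psi_k}$, where $\psi_k$ is $\mathcal G_{k-1}$-measurable and $\sum_{k\le T}\psi_k\le\Psi$. Then

$$
\mathbb E_k\cosh(\theta Z_k)\le e^{\psi_k}\cosh(\theta\,\mathbb E_kZ_k)\le e^{\psi_k}\cosh(\theta Z_{k-1}).
$$

Thus $\cosh(\theta Z_k)\exp(-\sum_{j\le k}\psi_j)$ is a supermartingale. Hence $\mathbb E\cosh(\theta Z_T)\le e^\Psi$, and $\mathbb P(|Z_T|>z)\le2e^{\Psi-\theta z}$.

For (a), Hoeffding's lemma allows $\psi_k=\theta^2\ell_k^2/8$, and we take $\theta=4z/W$. For (b), Bernstein's estimate [1, Chap. 2] allows $\psi_k=\theta^2\mathbb V_k(Z_k)/(2-2\theta\ell/3)$ for $\theta\ell<3$, and we take $\theta=(\sqrt{V/(2L)}+\ell/3)^{-1}$. In both cases $\Psi-\theta z=-L$ at the stated threshold $z$. ∎

We also use the fact that a binomial variable with an integer mean has that mean as its median [15].

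### 2.2 Floating-point arithmetic

Let $\mathcal F_q=\{M2^E:M,E\in\mathbb Z,\ |M|\le2^q\}$. For $x\ne0$, put $\mathrm{ulp}_q(x)=u_q2^{\lfloor\log_2|x|\rfloor}$, so that

$$
\mathrm{ulp}_q(x)\le u_q|x|,\qquad |x|<2^q\,\mathrm{ulp}_q(x).\tag{3}
$$

We write $h(x)=\mathrm{ulp}_{p+r}(x)$. The neighbors of $x$ in $\mathcal F_p$ are $\lfloor x\rfloor_p\le x\le\lceil x\rceil_p$. The truncation $\mathrm{fl}_{p+r}(x)$ is $x$ rounded toward zero in $\mathcal F_{p+r}$. For real $a$ and $h>0$, the residue $a\bmod h$ lies in $[0,h)$.

### 2.3 Stochastic rounding

**Definition 2** ([5]). The variable $\mathrm{SR}_p(x)$ takes values in $\{\lfloor x\rfloor_p,\lceil x\rceil_p\}$ and has mean $x$. Limited-precision SR is $\mathrm{SR}_{p,r}(x)=\mathrm{SR}_p(\mathrm{fl}_{p+r}(x))$.

Our bounds involve the quantities

$$
\mu_m=u\sqrt{\tfrac m2\ln(2/\lambda)},\qquad \nu=3\sqrt{u\ln(4/\lambda)},\qquad \eta_m=\min\{\mu_m,\nu\},
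$$

$$
\varepsilon_m=\min\Bigl\{\frac{\mu_m+3v}{1-\mu_m},\ \frac{\nu}{1-\nu}\Bigr\},
$$

where a fraction with a nonpositive denominator is read as $+\infty$. For $m\ge1$ we have $3v\le\frac32u\le3\mu_m$. Therefore

$$
\varepsilon_m\le8\eta_m\quad\text{whenever }\eta_m\le\tfrac12,\tag{4}
$$

and $\eta_m$ does not depend on $r$.

## 3 Properties of limited-precision stochastic rounding

A precision-$p$ accumulator usually has no bits in the positions that $\mathrm{fl}_{p+r}$ discards. The discarded part then comes from the addend alone, and the accumulator only determines where the cut is made. To express this, define

$$
R(a,x)=\begin{cases}a\bmod h(x),&x>0,\\0,&x=0,\\-\bigl((-a)\bmod h(x)\bigr),&x<0,\end{cases}
\qquad s\oplus a=s+a-R(a,s+a).
$$

In words, $s\oplus a$ rounds $a$ to a multiple of $h(s+a)$ and adds the result to $s$ exactly. The rounding is downward if $s+a>0$ and upward if $s+a<0$.

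**Lemma 2.** *Let $a,s,t\in\mathbb R$.*

*(i) $s\oplus a=\rho\,(s+a)$ for some $\rho\in[1-v,1]$.*

*(ii) If $s\ge t$, then $-v\min\{|s+a|,|t+a|\}\le(s\oplus a)-(t\oplus a)\le s-t$.*

*(iii) If $s\in\mathcal F_p$, then $|\mathrm{fl}_{p+r}(s+a)-(s\oplus a)|\le2v|a|$.*

*Proof.* Put $x=s+a$ and $x'=t+a$. If $x\neq0$, then $0\le R(a,x)/x\le h(x)/|x|\le v$. This gives (i).

For (ii), note that $a\bmod h\le a\bmod 2h$. On $(0,\infty)$, the function $h$ is nondecreasing and its values are powers of two, so $R(a,\cdot)$ is nonnegative and nondecreasing there. As $R(a,x)=-R(-a,-x)$, it is nondecreasing on all of $\mathbb R$. This proves the upper bound. The lower bound follows from (i) and

$$
\rho x-\rho'x'=\rho(x-x')+(\rho-\rho')x'=\rho'(x-x')+(\rho-\rho')x.
$$

For (iii), the case $x=0$ is trivial, and by symmetry we may take $x>0$. Then $x-\mathrm{fl}_{p+r}(x)=x\bmod h(x)$, which equals $R(a,x)$ if $s$ is a multiple of $h(x)$. Otherwise $s\ne0$ and $\mathrm{ulp}_p(s)\le h(x)/2$. By (3), $|s|<2^{p-1}h(x)\le x/2$, so $|a|\ge x/2$. The two residues differ by less than $h(x)\le vx\le2v|a|$. ∎

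The next lemma allows a random addend, as inner products require.

**Lemma 3.** *Let $s\in\mathcal F_p$ and $t\in\mathbb R$. Let $X$ satisfy $\mathbb E|X|\le\alpha$, and let $S=\mathrm{SR}_{p,r}(s+X)$. Then*

$$
|\mathbb ES-\mathbb E(t\oplus X)|\le\max\{|s-t|,\ v(|t|+\alpha)\}+2v\alpha,\tag{5}
$$

$$
\mathbb E|S|\le|s|+\alpha,\qquad \mathbb E|S|+\mathbb E|S-s|\le|s|+2\alpha.\tag{6}
$$

*Proof.* By Lemma 2(ii), the difference $(s\oplus X)-(t\oplus X)$ lies in $[-v|t+X|,\,s-t]$ if $s\ge t$, and in $[s-t,\,v|t+X|]$ otherwise. Taking expectations and applying Lemma 2(iii) gives (5).

For (6), condition on $X$ and put $w=\mathrm{fl}_{p+r}(s+X)$. Neither $0$ nor $s$ lies strictly between the neighbors of $w$. The conditional means of $|S|$ and $|S-s|$ are therefore $|w|$ and $|w-s|$. Since truncation is toward zero, $|w|\le|s+X|$ and $|w-s|\le|X|+|s+X|-|w|$. Averaging over $X$ gives (6). ∎

We can now state the general result behind the analysis of both algorithms.

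**Theorem 1.** *Let $c\in\mathbb R^n$ be nonzero, and put $A_k=\sum_{j\le k}|c_j|$ and $A=A_n$. Let $X_1,\dots,X_n$ be independent, with $\mathbb E|X_k|\le|c_k|$. Starting from $\widehat s_0=t_0=0$, define*

$$
\widehat s_k=\mathrm{SR}_{p,r}(\widehat s_{k-1}+X_k),\qquad t_k=\mathbb E(t_{k-1}\oplus X_k).
$$

*Let $\mathcal G_k$ be generated by the first $k$ steps. Suppose that, for some $K\in[0,4]$, each $\widehat s_k$ has spread at most $\ell_k$, where*

$$
\ell_1=uK|c_1|,\qquad \ell_k=u\max\{|\widehat s_{k-1}+c_k|,\ K|c_k|\}\quad(k\ge2).\tag{7}
$$

*Then, with probability at least $1-\lambda$,*

$$
\max_{k\le n}|\widehat s_k-t_k|\le\varepsilon_{n-1+K^2}\,A.
$$

*Proof.* We construct a damped martingale close to $D_k=\widehat s_k-t_k$, and then treat the two fractions in $\varepsilon_{n-1+K^2}$ separately.

*Construction.* Lemma 2(i) gives $|t_k|\le A_k$. By (5),

$$
|\mathbb E_kD_k|\le\max\{|D_{k-1}|,\,vA_k\}+2v|c_k|.
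$$

Writing $x_+=\max\{x,0\}$, we deduce that

$$
(|\mathbb E_kD_k|-3vA_k)_+\le(|D_{k-1}|-3vA_{k-1})_+.\tag{8}
$$

Set $Z_0=0$ and

$$
Z_k=\operatorname{sign}(\mathbb E_kD_k)\,(|\mathbb E_kD_k|-3vA_k)_++\widehat s_k-\mathbb E_k\widehat s_k.
$$

By construction,

$$
|D_k-Z_k|\le3vA_k.\tag{9}
$$

The right side of (8) is therefore at most $|Z_{k-1}|$. Hence $(Z_k)$ is a damped martingale, and it has the spreads and conditional variances of $(\widehat s_k)$.

*First fraction.* Suppose that $\mu=\mu_{n-1+K^2}<1$. Put $d=A(\mu+3v)/(1-\mu)$ and $z=d-3vA$, so that $z=\mu(A+d)$. Let $T$ be the first $k$ with $|Z_k|>z$, or $n$ if there is none. For $k\le T$, inequality (9) gives $|\widehat s_{k-1}+c_k|\le A+d$. By (7),

$$
\sum_{k\le T}\ell_k^2\le u^2\bigl((n-1)(A+d)^2+K^2A^2\bigr)\le(n-1+K^2)\,u^2(A+d)^2.
$$

Lemma 1(a) with $L=\ln(2/\lambda)$ gives $\mathbb P(|Z_T|>z)\le\lambda$. Outside this event, $|Z_k|\le z$ and $|D_k|\le d$ for all $k$.

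*Second fraction.* Suppose that $\nu<1$, and put $L=\ln(4/\lambda)>1$. Then $uL<1/9$, and $u\le1/16$ because $u$ is a power of two. Let $\nu'=2.6\sqrt{uL}$, $B=A/(1-\nu')$, and $z=\nu'B=B-A$. Consider the martingale

$$
N_k=\sum_{j\le k}\bigl(|\widehat s_j|-\mathbb E_j|\widehat s_j|\bigr).
$$

The absolute value is 1-Lipschitz, so the spreads and conditional variances of $(N_k)$ are at most those of $(\widehat s_k)$. Summing each of the inequalities (6) gives

$$
|\widehat s_{k-1}|\le A_{k-1}+N_{k-1},\qquad \sum_{j\le k}\mathbb E_j|\widehat s_j-\widehat s_{j-1}|\le2A_k+N_{k-1}.
$$

Let $T$ be the first $k$ with $\max\{|Z_k|,|N_k|\}>z$, or $n$ if there is none. For $k\le T$, we obtain $|\widehat s_{k-1}+c_k|\le B$ and $\ell_k\le4uB$, and the last sum is at most $2B$.

Apply the second bound in (2) when $\ell_k\le uB$. Otherwise $\ell_k\le4u|c_k|$, and we apply the first. This yields

$$
\sum_{k\le T}\mathbb V_k(\widehat s_k)\le2uB^2+4u^2A^2\le\tfrac94uB^2.
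$$

The threshold in Lemma 1(b) is then

$$
B\Bigl(\sqrt{\tfrac92uL}+\tfrac43uL\Bigr)\le\Bigl(\sqrt{\tfrac92}+\tfrac49\Bigr)B\sqrt{uL}\le z.
$$

Applying that lemma to both $Z$ and $N$ shows that $\max_k|Z_k|\le z$ with probability at least $1-4e^{-L}=1-\lambda$. Finally, $3v\le\frac38\sqrt u\le\nu-\nu'$, so (9) gives $|D_k|\le z+3vA\le A\nu/(1-\nu)$. ∎

**Remark 1.** The last part uses a stochastic form of the classical fact that the error of an addition is controlled by the size of the addend; see, for example, [14]. The level $\sqrt u$ already appears in [4]. What matters here is that both fractions bound the deviation from $t_k$ for every $r$, however large $nv$ is.

## 4 Error analysis of algorithms with limited-precision SR

### 4.1 Recursive summation

Let $y=\sum_{i=1}^na_i\ne0$, $A=\sum_i|a_i|$, and $\kappa(a)=A/|y|$. We take $a_1\in\mathcal F_p$, and the other addends may be arbitrary reals. Nothing is lost by this: replacing $(a_1,a_2)$ by $(0,a_1+a_2)$ preserves the exact and computed sums and does not increase $A$. We compare the following recurrences.

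| Limited-precision SR | Deterministic reference |
|---|---|
| $\widehat s_1=a_1$ | $t_1=a_1$ |
| $\widehat s_k=\mathrm{SR}_{p,r}(\widehat s_{k-1}+a_k)$ | $t_k=t_{k-1}\oplus a_k$ |
| $\widehat y=\widehat s_n$ | $t_n=y-\sum_{k=2}^nR(a_k,t_{k-1}+a_k)$ |

**Theorem 2.** *With probability at least $1-\lambda$, the computed sum satisfies*

$$
\frac{|\widehat y-t_n|}{|y|}\le\kappa(a)\,\varepsilon_{n-1}.\tag{10}
$$

*In particular, if $\eta_{n-1}\le1/2$, then the right side is at most $8\kappa(a)\eta_{n-1}$ for every $r\ge1$.*

*Proof.* Apply Theorem 1 with $X_k=c_k=a_k$ and $K=0$. The first step is exact. For $k\ge2$, the value $\widehat s_k$ is a neighbor of $\widehat s_{k-1}+a_k$, so (3) gives (7). The last assertion is (4). ∎

**Remark 2.** On the event (10),

$$
|t_n-y|-\varepsilon_{n-1}A\le|\widehat y-y|\le|t_n-y|+\varepsilon_{n-1}A.
$$

One deterministic pass over the data thus locates the error to within $\varepsilon_{n-1}A$. Moreover, two independent runs agree to within $2\varepsilon_{n-1}A$ with probability at least $1-2\lambda$, even when the shift is of order $A$. Agreement between runs is therefore no evidence that $r$ is large enough.

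Bounding the shift uniformly gives an estimate of the same form as (1).

**Theorem 3.** *If $\eta_{n-1}<1$, then with probability at least $1-\lambda$,*

$$
\frac{|\widehat y-y|}{|y|}\le\kappa(a)\Bigl(\frac{\eta_{n-1}}{1-\eta_{n-1}}+1-(1-v)^{n-1}\Bigr).\tag{11}
$$

*Proof.* By Lemma 2(i), $t_n=\sum_i\pi_ia_i$ with $\pi_i\in[(1-v)^{n-1},1]$. Hence $|t_n-y|\le A(1-(1-v)^{n-1})$. If $\eta_{n-1}=\nu$, the result follows from Theorem 2.

Suppose now that $\eta_{n-1}=\mu_{n-1}$. A direct argument avoids the term $3v$. Write $\mathrm{fl}_{p+r}(\widehat s_{k-1}+a_k)=\rho_k(\widehat s_{k-1}+a_k)$, where $\rho_k\in[1-v,1]$ is $\mathcal G_{k-1}$-measurable. Define

$$
P_1=a_1,\qquad P_k=\rho_k(P_{k-1}+a_k),\qquad Z_k=\widehat s_k-P_k.
$$

As above, $|P_n-y|\le A(1-(1-v)^{n-1})$ and $|P_{k-1}+a_k|\le A$. Since $Z_1=0$ and $\mathbb E_kZ_k=\rho_kZ_{k-1}$, the sequence $Z$ is a damped martingale. Its spread at step $k\ge2$ is at most $u(A+|Z_{k-1}|)$.

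Stop when $|Z_k|$ first exceeds $z=A\mu_{n-1}/(1-\mu_{n-1})$, or at step $n$. Lemma 1(a) applies with $W=(n-1)u^2(A+z)^2$ and $L=\ln(2/\lambda)$, and its threshold is $\mu_{n-1}(A+z)=z$. Thus $|Z_n|\le z$ with probability at least $1-\lambda$. ∎

For nonnegative addends, ordinary summation with $r$ extra bits can serve as the reference, and truncation is no longer essential. For $\phi\in[0,1)$ and $x>0$, define

$$
\mathrm{fl}^\phi_{p+r}(x)=h(x)\lfloor x/h(x)+\phi\rfloor,\qquad \mathrm{SR}^\phi_{p,r}(x)=\mathrm{SR}_p\bigl(\mathrm{fl}^\phi_{p+r}(x)\bigr).
$$

The choice $\phi=0$ is truncation, and $\phi=1/2$ is rounding to nearest with ties away from zero. These give the variants called SRFF and SRF in [9].

**Theorem 4.** *Let $a_1\in\mathcal F_p$ be positive, and let $a_2,\dots,a_n\ge0$. Let $\widehat y$ be their recursive sum under $\mathrm{SR}^\phi_{p,r}$, and let $\widetilde y$ be their recursive sum under $\mathrm{fl}^\phi_{p+r}$. Then, with probability at least $1-\lambda$,*

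$$
e^{-\mu_{n-1}}\le\widehat y/\widetilde y\le e^{\mu_{n-1}}.
$$

*Proof.* We measure distances with a scaled version of Mitchell's piecewise linear logarithm [16]:

$$
\iota(2^Em)=(E+m-1)/u,\qquad E\in\mathbb Z,\quad m\in[1,2].
$$

This function is increasing and concave. It maps the positive elements of $\mathcal F_p$ onto $\mathbb Z$, and those of $\mathcal F_{p+r}$ onto $2^{-r}\mathbb Z$. It also satisfies

$$
\iota\bigl(\mathrm{fl}^\phi_{p+r}(x)\bigr)=2^{-r}\lfloor2^r\iota(x)+\phi\rfloor.
$$

Let $0<t\le s$ lie in $\mathcal F_{p+r}$, and let $a\ge0$. By concavity, $2^r(\iota(s+a)-\iota(t+a))$ lies between $0$ and the integer $2^r(\iota(s)-\iota(t))$. The difference of the corresponding floors lies in the same range, so

$$
0\le\iota\bigl(\mathrm{fl}^\phi_{p+r}(s+a)\bigr)-\iota\bigl(\mathrm{fl}^\phi_{p+r}(t+a)\bigr)\le\iota(s)-\iota(t).\tag{12}
$$

Let $\widehat s_k$ and $\widetilde s_k$ be the two sequences of partial sums. Since $\iota$ is affine between consecutive elements of $\mathcal F_p$, we have $\mathbb E_k\iota(\widehat s_k)=\iota(\mathrm{fl}^\phi_{p+r}(\widehat s_{k-1}+a_k))$. By (12), $Z_k=\iota(\widehat s_k)-\iota(\widetilde s_k)$ is a damped martingale with $Z_1=0$ and spreads at most 1. Lemma 1(a) gives $u|Z_n|\le\mu_{n-1}$ with probability at least $1-\lambda$. Finally, $1/x\le u\,\iota'(x)$ almost everywhere, so $|\ln(\widehat y/\widetilde y)|\le u|Z_n|$. ∎

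### 4.2 Computation of inner products

Let $a,b\in\mathbb R^n$, $c_k=a_kb_k$, $y=\sum_kc_k\ne0$, and $\kappa(a\circ b)=\sum_k|c_k|/|y|$. As in [5], both the products and the additions are rounded. Starting from $\widehat s_0=t_0=0$, set

$$
X_k=\mathrm{SR}_{p,r}(c_k),\qquad \widehat s_k=\mathrm{SR}_{p,r}(\widehat s_{k-1}+X_k),\qquad t_k=\mathbb E(t_{k-1}\oplus X_k),
$$

and $\widehat y=\widehat s_n$. Each expectation is a weighted average of two numbers, so $t_n$ is again explicit and deterministic.

**Lemma 4.** *For $s\in\mathcal F_p$ and $c\in\mathbb R$, the values of $\mathrm{SR}_{p,r}(s+\mathrm{SR}_{p,r}(c))$ lie in an interval of length at most $u\max\{|s+c|,4|c|\}$.*

*Proof.* If $c\in\mathcal F_p$, this follows from (3). Otherwise let $g=\mathrm{ulp}_p(c)\le u|c|$. The interval $I=[s+\lfloor c\rfloor_p,\ s+\lceil c\rceil_p]$ has length $g$ and contains $s+c$ in its interior. It suffices to enclose $I$ between two elements of $\mathcal F_p$ that are close enough.

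Suppose that $s$ is a multiple of $g$. Then the endpoints of $I$ are consecutive multiples of $g$, and $s+c\ne0$. If $\mathrm{ulp}_p(s+c)\ge g$, the neighbors of $s+c$ are multiples of $g$. They enclose $I$ and are at most $u|s+c|$ apart. If $\mathrm{ulp}_p(s+c)<g$, then $|s+c|<2^{p-1}g$ by (3), and the endpoints of $I$ belong to $\mathcal F_p$.

If $s$ is not a multiple of $g$, then $|s|<2^{p-1}g$, so $I\subset[-2^{p+1}g,2^{p+1}g]$. Every multiple of $2g$ in this range belongs to $\mathcal F_p$. Two such multiples at distance at most $4g$ enclose $I$. ∎

**Theorem 5.** *With probability at least $1-\lambda$, the computed inner product satisfies*

$$
\frac{|\widehat y-t_n|}{|y|}\le\kappa(a\circ b)\,\varepsilon_{n+15}.\tag{13}
$$

*If $\eta_n<1$, then with probability at least $1-\lambda$,*

$$
\frac{|\widehat y-y|}{|y|}\le\kappa(a\circ b)\Bigl(\frac{\eta_n}{1-\eta_n}+1-(1-v)^n\Bigr).\tag{14}
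$$

*Proof.* We have $\mathbb E|X_k|=|\mathrm{fl}_{p+r}(c_k)|\le|c_k|$, and Lemma 4 gives (7) with $K=4$. Theorem 1 yields (13).

Put $A=\sum_k|c_k|$. Since $X_k$ has the sign of $c_k$, Lemma 2(i) gives $t_k=\rho t_{k-1}+\rho'c_k$ for some $\rho\in[1-v,1]$ and $\rho'\in[(1-v)^2,1]$. Also, $t_1=\mathrm{fl}_{p+r}(c_1)$. Each $c_i$ therefore enters $t_n$ with a coefficient in $[(1-v)^n,1]$. Together with (13), this proves (14) when $\eta_n=\nu$.

When $\eta_n=\mu_n$, use the decomposition $P+Z$ from the proof of Theorem 3, counting each product as a separate step. That step adds $\mathrm{fl}_{p+r}(c_k)$ to $P$. It adds to $Z$ the centered variable $X_k-\mathrm{fl}_{p+r}(c_k)$, whose spread is at most $u|c_k|$. The $n-1$ inexact additions are treated as before.

The product steps increase the sum of squared spreads by at most $u^2A^2$. Lemma 1(a) thus applies with $z=A\mu_n/(1-\mu_n)$ and $W=nu^2(A+z)^2$, and its threshold is $z$. Each $c_i$ undergoes at most $n$ truncations, so the final $P$ is within $A(1-(1-v)^n)$ of $y$. ∎

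## 5 Bound analysis

### 5.1 Comparison with the earlier bounds

The truncation terms in (11), (14), and (1) satisfy

$$
1-(1-v)^m\le\min\{mv,1\},\qquad \gamma_m(u+v)-\gamma_m(u)\ge mv(1+u)^{m-1}.
$$

For the other terms, $\gamma_m(x)\ge mx$ and $\lambda\ln(2/\lambda)\le2/e$ imply $\beta_m\ge\sqrt e\,\mu_m$. If $\beta_m\le0.6$, it follows that

$$
\frac{\eta_m}{1-\eta_m}\le\frac{\beta_m}{\sqrt e-\beta_m}<\beta_m.
$$

Both terms are then improved.

The summation experiment in [5] includes the parameters $p=11$, $r=7$, $n=6000$, and $\lambda=0.1$. There, the factor multiplying $\kappa$ is about $16.6$ in (1) and about $0.15$ in (11).

**Remark 3.** The first-order coefficients in (11) are sharp. Let $n-1\le1/u$, $a_1=1$, and $a_k=u/2+\theta v$ for $k\ge2$, with $0\le\theta<1$. Each addition rounds up with probability $1/2$, so

$$
\widehat y-y=u\Bigl(S-\frac{n-1}2\Bigr)-\theta(n-1)v,\qquad S\sim\mathrm{Bin}(n-1,\tfrac12).
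$$

Let $n\to\infty$ with $nu\to0$, so that $A=y\to1$. A bound $\kappa(a)(C_1\mu_{n-1}+C_2nv)$ with absolute constants requires $C_2\ge1$, as one sees by taking $r=1$ and $\theta$ close to 1. It also requires $C_1\ge1$: take $2^r\ge n$, apply the central limit theorem, and let $\lambda\to0$.

### 5.2 The number of random bits

Some designs surveyed in [7] extract random-looking bits from the operands. One might hope that this, or a rule that varies from step to step, would reduce the term $nv$. We show that neither reduces its worst-case order.

**Definition 3.** A *memoryless $r$-bit rule* is a sequence of maps $f_k:\mathcal F_p\times\mathcal F_p\times\{0,1\}^r\to\mathcal F_p$ with $f_k(s,a,\omega)\in\{\lfloor s+a\rfloor_p,\lceil s+a\rceil_p\}$. It computes $\widehat s_1=a_1$, $\widehat s_k=f_k(\widehat s_{k-1},a_k,\omega_k)$, and $\widehat y=\widehat s_n$, where the words $\omega_k$ are independent and uniform.

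Such a rule may inspect every bit of both operands and may depend on $k$ and $n$. The operator $\mathrm{SR}_{p,r}$ is one example.

**Theorem 6.** *Fix a memoryless $r$-bit rule. Each of the following statements holds for some nonzero $a\in\mathcal F_p^n$ with nonnegative entries.*

*(i) With probability at least $1/2$, $\ |\widehat y-y|/y\ge\frac1{26}\min\{nv,1\}$.*

*(ii) With probability at least $3/32$, $\ |\widehat y-y|/y\ge\frac1{23}\min\{\sqrt{n-1}\,u,\sqrt u\}$.*

*Proof.* An addition with a representable result is exact under every rule, so inputs can be padded with zeros.

(i) If $n\le2^{r+1}$, the input $(1,u/2)$ always has relative error $u/(2+u)\ge nv/5$. Otherwise, let $m$ be the largest power of two not exceeding $\min\{n-1,1/v\}$, and put $\delta=mv$. Then $2^{r+1}$ divides $m$, and $\frac12\min\{nv,1\}\le\delta\le1$.

Consider the input $a_1=1$, $a_2=\dots=a_{m+1}=v/4$. Each of these $m$ additions either leaves the accumulator unchanged or moves it to its successor, an increase of at least $u$. Call step $k$ of a run *blocked* if $f_k(\widehat s_{k-1},v/4,\omega)=\widehat s_{k-1}$ for every $\omega$.

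Suppose first that some run has $d>m/2$ blocked steps and ends at a value $s\le1+\delta/2$. Form a new input by replacing each addend at an unblocked step with the increment made at that step of the run. This increment is zero or a power of two. On the new input, every run follows the same path and ends at $s$, whereas the exact sum is $s+dv/4$. The relative error is always at least

$$
\frac{\delta/8}{1+5\delta/8}\ge\frac\delta{13}.
$$

In the remaining case, every run either ends above $1+\delta/2$ or has at least $m/2$ unblocked steps. Before each unblocked step, mark one word that would increase the accumulator. Record whether the marked word is drawn at the first $m/2$ unblocked steps, completing the record with independent trials if there are fewer. Each trial has conditional success probability $2^{-r}$, so the number of successes is $\mathrm{Bin}(m/2,2^{-r})$.

With probability at least $1/2$, this number reaches its integer mean $m2^{-r-1}$, and then $\widehat y\ge1+\delta/2$. Since $y=1+\delta/4$, the relative error is at least $\delta/5$.

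(ii) We average over inputs, as in Yao's principle [20]. Let $m=\min\{n-1,1/u\}$ and $a_1=1$. Draw $a_2,\dots,a_{m+1}$ independently and uniformly from $\{0,u/2,u\}$. All exact and computed partial sums lie in $[1,2]$.

Fix the words $\omega_k$. At each step, the addends $0$ and $u$ give different results, and $u/2$ gives the same result as exactly one of them. Call the step *ambiguous* if the addend drawn belongs to this pair. This has conditional probability $2/3$, so the number $J$ of ambiguous steps is $\mathrm{Bin}(m,2/3)$. In particular, $\mathbb P(J\ge m/2)\ge1/2$.

Now condition also on all the computed partial sums. The inputs consistent with them form a product set, so $\Delta=y-\widehat y$ is a constant plus $u/4$ times a sum of $J$ independent uniform signs. Consequently, the conditional moments satisfy $\mathbb E\Delta^2\ge Ju^2/16$ and $\mathbb E\Delta^4\le3(\mathbb E\Delta^2)^2$. For $J\ge1$, the Paley–Zygmund inequality gives

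$$
\mathbb P\bigl(\Delta^2\ge\tfrac14\mathbb E\Delta^2\bigr)\ge\frac9{16}\,\frac{(\mathbb E\Delta^2)^2}{\mathbb E\Delta^4}\ge\frac3{16}.
$$

Thus $|\Delta|/y\ge u\sqrt m/(16\sqrt2)\ge u\sqrt m/23$ with probability at least $3/32$ over the inputs and the words. Some fixed input attains at least this probability. ∎

Theorems 3 and 6 together give the following.

**Corollary 1.** *Fix $\lambda<3/32$, and let $p$ be large enough that $\nu\le1/2$. Consider the infimum of all $\epsilon$ for which some memoryless $r$-bit rule achieves $\mathbb P(|\widehat y-y|\le\epsilon\sum_i|a_i|)\ge1-\lambda$ on every $a\in\mathcal F_p^n$. Up to factors depending only on $\lambda$, this infimum is*

$$
\min\{\sqrt n\,u_p,\sqrt{u_p}\}+\min\{nu_{p+r},1\},
$$

*and $\mathrm{SR}_{p,r}$ attains this order.*

**Remark 4.** The second term is at most the first exactly when

$$
r\ge\max\Bigl\{\frac{\log_2n}2,\ \log_2n-\frac{p-1}2\Bigr\}.
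$$

For $n\le1/u_p$, this is the rule of thumb of [5]. For longer sums, each doubling of $n$ costs a whole bit. At $n=u_p^{-2}$, the rule of thumb gives $r=p-1$, and Theorem 6 provides an input with relative error at least $1/26$ with probability at least $1/2$. Taking $r=\lceil3(p-1)/2\rceil$ instead gives $\mathcal O(\kappa(a)\sqrt{u_p})$ on every input. These are worst-case statements. For a particular input, the relevant quantity is the shift $t_n-y$.

## 6 Examples

We give two analytical examples in which the first rounding is to nearest. No machine experiments are reported.

### 6.1 Addends of both signs

The model in [5] uses only a bound on the magnitude of the first rounding error, so it also covers rounding to nearest. Theorem 2 does not extend to that case, and hence cannot be deduced from that model alone.

**Proposition 1.** *Replace $\mathrm{fl}_{p+r}$ in Definition 2 by rounding to nearest, with any rule for ties. Let $m=n-2$ be a positive multiple of $2^r$ with $mv\le1$, and let*

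$$
a=(1,\ u/2,\ -3v/8,\dots,-3v/8).
$$

*Then $\sum_i|a_i|<2$, and $\mathbb P(|\widehat y-t|\ge mv/4)\ge1/4$ for every real $t$.*

*Proof.* We have $\sum_i|a_i|\le1+1/4+3/8<2$. The value $\widehat s_2$ is $1$ or $1+u$, each with probability $1/2$. Near $1+u$, the spacing of $\mathcal F_{p+r}$ is $v$. In that case every later addend is lost, and $\widehat y=1+u$.

From a state $s\in(1/2,1]$, the first rounding returns $s-v/2$. The accumulator then falls by $u/2$ with probability $2^{-r}$ and otherwise stays at $s$. A negative addend never increases it. The mean $m2^{-r}$ of $\mathrm{Bin}(m,2^{-r})$ is an integer not exceeding $1/u$. Given $\widehat s_2=1$, we therefore have $\widehat y\le1-mv/2$ with probability at least $1/2$.

The events $\widehat y=1+u$ and $\widehat y\le1-mv/2$ each have probability at least $1/4$. For any $t$, one of them implies $|\widehat y-t|\ge mv/4$. ∎

For $r=1$ and $m=1/v$, the deviation is at least $1/4$ with probability at least $1/4$. With truncation, Theorem 2 bounds it by $\mathcal O(\sqrt u)$.

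### 6.2 Uniformly distributed addends

For the distribution used in the summation experiment of [5], taken here over the reals, rounding to nearest removes the term $nv$ from the relative error.

**Proposition 2.** *Let $a_1=1$, and let $a_2,\dots,a_n$ be independent and uniform on the real interval $[0,1]$. Suppose that $nv\le1$. The recursive sum under $\mathrm{SR}^{1/2}_{p,r}$ satisfies*

$$
|\widehat y-y|\le n\bigl(e^{\mu_{n-1}}-1+2^{-r}\mu_{n-1}+v\bigr)
$$

*with probability at least $1-2\lambda$ over the data and the random bits.*

*Proof.* Use the notation of Theorem 4, and put $x_k=\widetilde s_{k-1}+a_k$. The integers up to $n$ belong to $\mathcal F_{p+r}$, so $\widetilde s_k\le k$ and $x_k\le k$. All spacings $h$ encountered are at most $nv\le1$.

Given the past, $x_k$ is uniform on $[\widetilde s_{k-1},\widetilde s_{k-1}+1]$. This interval consists of complete gaps between consecutive elements of $\mathcal F_{p+r}$, and possibly one incomplete gap at its right end. Let $e_k=\widetilde s_k-x_k$ if $x_k$ lies in a complete gap, and $e_k=0$ otherwise. The rounding error integrates to zero over each complete gap, as in the one-step calculation of [9]. The $e_k$ are therefore martingale differences with spread at most $nv$. By Lemma 1(a), $|\sum_ke_k|\le n2^{-r}\mu_{n-1}$ with probability at least $1-\lambda$.

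Since $h(\widetilde s_{k-1})$ divides 1, a point in an incomplete gap has a larger exponent than $\widetilde s_{k-1}$. The partial sums are nondecreasing, so the steps that land in incomplete gaps have distinct values of $h(x_k)$. Their errors are at most $h(x_k)/2$ and total at most $nv$. Hence $|\widetilde y-y|\le n(2^{-r}\mu_{n-1}+v)$ on the event above.

Theorem 4, applied conditionally on the data, gives $|\widehat y-\widetilde y|\le n(e^{\mu_{n-1}}-1)$ with probability at least $1-\lambda$. A union bound completes the proof. ∎

Here $\mathbb Ey=(n+1)/2$. For fixed $\lambda$ and $\mu_{n-1}\le1$, the error relative to this mean is $\mathcal O(\sqrt n\,u_p)$ as soon as $r\ge\log_2n-p+1$. One random bit suffices for $n\le2^p$. For $p=11$ and $n=6000$, three bits suffice, where the rule of thumb asks for seven.

## 7 Conclusions

In recursive sums and inner products computed with truncating $\mathrm{SR}_{p,r}$, the accumulated effect of truncation is predictable. It shifts the result by an amount that can be computed from the data. For sufficiently small $u_p$, the remaining fluctuation obeys a bound that is independent of $r$. For recursive summation, the resulting worst-case bound has the best order available to any memoryless rule with $r$ random bits, in the sense of Corollary 1.

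The analysis assumes independent random bits and an unbounded exponent range, and it relies on a single accumulator. We have not identified the shift for general summation trees or for Horner's algorithm. Our lower bounds also leave open what can be achieved by rules that keep additional state between additions.
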